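\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}

\title{Unbiased softmax optimization in time nearly independent\\ of the number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagan and Iyengar showed that the ridge-regularized softmax likelihood, with $N$ datapoints, $K$ classes and $D$ features, can be maximized without bias by stochastic steps of cost $O(D)$. Their bound on the number of steps is exponential in the square root of the condition number $\kappa$, while the known polynomial runtimes grow linearly with $K$ in the worst case. We remove both dependences. Our methods reach accuracy $\epsilon$ in time $\tilde O(D\kappa/\epsilon+\kappa\min\{N,\kappa/\epsilon\})$, where $K$ enters only through logarithms. The first term is the cost of SGD with two classes, and we prove that it is necessary. Under the Hitting Set Conjecture the second term cannot be dropped either. When $N$, $K$, $D$ and $\kappa$ are of the same order and $\epsilon$ is fixed, the runtime is nearly linear in the size of the data.
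\end{abstract}

\section{Introduction}

A softmax classifier with weights $W=[w_1,\dots,w_K]\in\R^{D\times K}$, $K\ge2$, assigns to a covariate $x\in\R^D$ the class probabilities
\[
p_k(x;W)=\frac{e^{x^\top w_k}}{\sum_{j=1}^K e^{x^\top w_j}}.
\]
It is fitted to data $\{(y_i,x_i)\}_{i=1}^N$ by maximizing
\begin{equation}\label{eq:L}
L(W)=\sum_{i=1}^N\log p_{y_i}(x_i;W)-\frac{\mu}{2}\|W\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $B_x$ be a known bound on the $\|x_i\|$, and call $\kappa=NB_x^2/\mu$ the condition number. We say that $W$ is \emph{$\epsilon$-optimal} if $L(W)/N$ is within $\epsilon$ of its maximum. Throughout, $\kappa\ge1\ge\epsilon$.

Computing the $K$ logits of one datapoint takes $O(KD)$ time. Stochastic gradient descent (SGD) therefore takes $O(KD\kappa/\epsilon)$ time \citep{lacoste}, and accelerated variance reduction takes $\tilde O(KD(N+\sqrt{N\kappa}))$ time \citep{katyusha}. Here $\tilde O$ hides powers of $\log(\kappa K/\epsilon)$. Approximations such as importance sampling \citep{bengio} and one-vs-each \citep{titsias} have cheaper iterations, but in general they do not converge to the maximizer $W^*$.

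Building on \citet{raman}, \citet{fagan} gave two methods, Implicit SGD and U-max, that optimize \eqref{eq:L} itself with $O(D)$ work per iteration. Their convergence theorem (their Proposition~5) states that, for small enough learning rates, U-max converges at least as fast as SGD on a double-sum reformulation of \eqref{eq:L}. The resulting rate is $O(1/T)$ after $T$ iterations, with a constant of size $e^{\Omega(\sqrt{\kappa\log K})}$. This approach has since been developed by \citet{wei}, who prove an $O(1/\sqrt T)$ rate for convex problems, and by \citet{gladin}, who prove an $O(\log T/T)$ rate for strongly convex ones. Their constants involve a second-moment ratio that can be of order $K$, which cancels the saving per iteration.

A separate line of work samples \emph{features}. \citet{chw} train binary classifiers in sublinear time this way, and \citet{babichev} treat $\ell_1$-regularized multiclass problems. \citet{baharav} sample features to approximate the largest softmax probabilities for a fixed $W$. We know of no earlier polynomial runtime bound for \eqref{eq:L} that depends only logarithmically on $K$.

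This paper proves such a bound. It rests on two facts. First, a class can be drawn exactly from the softmax at a cost governed by $\|W\|^2$ instead of $KD$, and along the SGD path $\E\|W\|^2=O(\kappa\log K)$ when $B_x=1$. Second, the squared increments of that path sum to $O(\kappa\log K)$ \emph{at every time scale}. So, up to logarithms, the sampling cost needs to be paid only once per datapoint over the whole run.

Our contributions are the following.
\begin{enumerate}
\item Coin SGD, a method with exactly unbiased gradients, has error at most $17\kappa/T$ and expected cost $O(D+\min\{KD,\kappa\log K\})$ per iteration (Section~\ref{sec:coin}).
\item Cached SGD attains the same rate and reaches accuracy $\epsilon$ in total time
\begin{equation}\label{eq:main}
\tilde O\Big(\frac{D\kappa}{\epsilon}+\kappa\min\Big\{N,\frac{\kappa}{\epsilon}\Big\}\Big).
\end{equation}
This is our main result (Section~\ref{sec:cached}).
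\item Both terms of \eqref{eq:main} are needed: the first unconditionally, and the second under the Hitting Set Conjecture (Section~\ref{sec:lower}).
\end{enumerate}

\section{Sampled-class formulation}

\subsection{Derivation of the stochastic gradient}

Replacing $x_i$ by $x_i/B_x$ and $W$ by $B_xW$, we assume from now on that $\|x_i\|\le1$. The task is to minimize the $(1/\kappa)$-strongly convex function
\[
F(W)=-\frac{L(W)}N=-\frac1N\sum_{i=1}^N\log p_{y_i}(x_i;W)+\frac{\|W\|^2}{2\kappa}.
\]
Write $F^*=F(W^*)$, and let $\be_k$ be the $k$-th basis vector. At iteration $t$, draw $i_t$ uniformly and draw $k_t$ from $p(x_{i_t};W_t)$. The matrix
\[
g_t=x_{i_t}(\be_{k_t}-\be_{y_{i_t}})^\top
\]
has at most two nonzero columns, satisfies $\|g_t\|^2\le2$, and has $\E[g_t\mid W_t]=\nabla F(W_t)-W_t/\kappa$. This estimator is well known \citep{bengio}; the difficulty lies in drawing $k_t$. Both of our methods start at $W_0=0$ and iterate
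\begin{equation}\label{eq:sgd}
W_{t+1}=\Big(1-\frac{\eta_t}{\kappa}\Big)W_t-\eta_tg_t,\qquad
\eta_t=\frac{2\kappa}{\tau_t},\qquad \tau_t=t+2+\frac{\kappa}{\log K}.
\end{equation}
They return $\bar W_T=\sum_{t<T}(\tau_t-1)W_t\big/\sum_{t<T}(\tau_t-1)$ as a list of nonzero columns.

Runtimes refer to a random-access machine over the reals whose working memory starts at zero. Arithmetic, comparisons, rounding, elementary functions and uniform random numbers have unit cost.

\subsection{Cost of sampling classes uniformly}\label{sec:uniform}

The double-sum methods draw $k\ne y_i$ uniformly and reweight it, using an auxiliary variable $u_i$ that tracks the log-normalizer. An inaccurate $u_i$ can make the weight exponentially large. The gradient bound of \citet{fagan} accordingly satisfies
\[
B_f\ge N(K-1)e^{\sqrt{8\kappa\log K}},
\]
and their theorem for U-max with threshold $\delta$ requires learning rates of at most $\delta^2/(4B_f^2)$.

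An exact $u_i$ would not remove the dependence on $K$. The sampled column of the gradient of the average loss is then $(K-1)p_kx_i$, whose second moment is $(K-1)\|x_i\|^2\sum_{k\ne y_i}p_k^2$. For a unit vector $x_i$ this is of order $K$ as soon as one wrong class has constant probability. The ratio $K\sum_kp_k^2$ is likewise the quantity that appears in the bounds of \citet{wei} and \citet{gladin}.

\subsection{Choice of sampler}\label{sec:sampler}

We also estimate the log-normalizer, but use the estimate so that its error affects only the runtime. Fix any $u\in\R$ and let $z_k=x^\top w_k$. Toss independent coins, the $k$-th having odds $e^{z_k-u}$ of heads to tails. Given that exactly one coin shows heads, its index has distribution $p(x;W)$. This is rejective sampling \citep{hajek} with sample size one.

The coins can be tossed without computing the $z_k$. Call a vector \emph{prepared} if it is stored together with its norm and an alias table for drawing a coordinate with probability proportional to its square. Preparation takes $O(D)$ time and each draw takes $O(1)$ time \citep{vose}. Scalar multiples of a vector share its table. Call class $k$ \emph{heavy} if $\|w_k\|>1$ and \emph{light} otherwise. We show that a heavy coin needs $O(\|w_k\|^2)$ sampled coordinates, and that all the light classes together need $O(1)$ inner products.

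\begin{prop}\label{prop:sampler}
Suppose that the columns of $W$ are prepared and that the classes are listed in an array, with the heavy ones forming a prefix of known length. For any $x$ with $\|x\|\le1$, a class can be drawn exactly from $p(x;W)$ in expected time $O(D+\min\{KD,\|W\|^2\})$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:sampler}.
\end{proof}

Exact sampling from exponential weights using noisy observations was introduced by \citet{dughmi}, who also begin by estimating a common shift. Their bound is $O(r^4K^2\log(rK))$ observations for logits of range $r$, which is too large for our purpose. The exact sampler of \citet{mussmann} relies on a maximum inner product search structure, which would have to be maintained as $W$ changes.

\section{Fast SGD methods}

\subsection{Coin SGD}\label{sec:coin}

Coin SGD is iteration \eqref{eq:sgd} with $k_t$ drawn by Proposition~\ref{prop:sampler}. As in \citet{pegasos}, the shrinkage of $W$ is stored in one scalar, so only two columns need to be prepared again after each step. The offset in $\tau_t$ keeps $\E\|W_t\|^2$ small without any projection.

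\begin{prop}\label{prop:coin}
For every $T\ge1$, Coin SGD satisfies
\[
\E F(\bar W_T)-F^*\le\frac{17\kappa}{T},\qquad \E\|W_T-W^*\|^2\le\frac{32\kappa^2}{T}.
\]
Each iteration takes expected time $O(D+\min\{KD,\kappa\log K\})$. The method uses $O(KD)$ memory and needs no preprocessing and no work between epochs.
\end{prop}
\begin{proof}
See Appendix~\ref{app:coin}.
\end{proof}

If $D\ge\kappa\log K$, an iteration costs $O(D)$ in expectation, like one of U-max, and the exponential constant in the rate has become $17\kappa$. For smaller $D$, an iteration costs as much as $O(\kappa\log K/D)$ iterations of U-max.

\subsection{Cached SGD}\label{sec:cached}

When $T>N$, Coin SGD pays up to $\kappa\log K$ at each of many visits to the same datapoint. Cached SGD instead stores approximate logits for each visited datapoint, updates them, and uses them as a proposal for rejection sampling. \citet{carmon} combine maintained logits with rejection sampling for a single softmax. Their maintenance cost is governed by the squared length of the path of the iterates, which for \eqref{eq:sgd} can be of order $\kappa^2$. We exploit the cancellation in the SGD path to pay only $\tilde O(\kappa)$ per datapoint, for all $K$ classes together.

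Fix $T\ge2$, and set $J=\lceil\log_2T\rceil$ and $\Lambda=\log(16\kappa KT^2)$. For $1\le s<T$, let $\ell(s)$ be the largest power of two dividing $s$, and define
\[
\Delta_s=W_s-W_{s-\ell(s)},\qquad H_s=\{k:\|\Delta_{s,k}\|>1/J\},
\]
where $\Delta_{s,k}$ is the $k$-th column of $\Delta_s$. Let $\mathcal P(t)=\{s\ge1:s\le t<s+\ell(s)\}$. These are the nonzero numbers met when the binary ones of $t$ are cleared from lowest to highest, starting with $t$ itself, as in \citet{fenwick}. Hence for $t<T$,
\begin{equation}\label{eq:dyadic}
|\mathcal P(t)|\le J,\qquad W_t=\sum_{s\in\mathcal P(t)}\Delta_s.
\end{equation}

The \emph{record} $\zeta^{i,s}\in\R^K$ is a sparse estimate of $\Delta_s^\top x_i$. It vanishes outside $H_s$. For $k\in H_s$, its $k$-th entry is the average of $\lceil2J\Lambda\|\Delta_{s,k}\|^2\rceil$ independent one-coordinate estimates of $x_i^\top\Delta_{s,k}$ (Lemma~\ref{lem:probe}). A record is generated when first needed and is then reused. Iteration $t$ of Cached SGD is as follows.
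\begin{enumerate}
\item Draw $i=i_t$ and update its stored logits to $\hat z=\sum_{s\in\mathcal P(t)}\zeta^{i,s}$.
\item Propose $k$ with probability proportional to $e^{\hat z_k}$ and compute $z_k=x_i^\top w_k$. Accept with probability $e^{a-2}$, where $a$ is $z_k-\hat z_k$ clipped to $[-2,2]$. Repeat until some class $k_t$ is accepted.
\item Apply \eqref{eq:sgd}.
\end{enumerate}

\begin{prop}[Main result]\label{prop:cached}
Cached SGD satisfies $\E F(\bar W_T)-F^*\le18\kappa/T$, and its total expected runtime is
\[
O\big(DT\Lambda+\kappa\min\{N,T\}\Lambda^5\big).
\]
In particular, $T=\lceil18\kappa/\epsilon\rceil$ gives expected error at most $\epsilon$ in the time \eqref{eq:main}.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cached}.
\end{proof}

Once $T\ge\kappa N/D$, the amortized cost per iteration is $O(D\Lambda^5)$. Unlike Coin SGD, this method must know $T$, and its classes are exact samples only outside an event of probability $1/(8\kappa T)$. Proposition~\ref{prop:cached} accounts for that event. Its memory use is bounded only by its runtime.

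\section{Comparison and lower bounds}

\subsection{Comparison to the state of the art}

\begin{table}[h]
\caption{Runtime guarantees for accuracy $\epsilon$, up to logarithmic factors. The last column takes $N=K=D=n$, $\mu=B_x=1$ and constant $\epsilon$, so that the data has size $n^2$.}
\label{tbl:compare}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Method & Runtime & Square case\\
\midrule
U-max \citep{fagan} & $De^{\Omega(\sqrt{\kappa\log K})}/\epsilon$ & $e^{\Omega(\sqrt n)}$\\
SGD with all logits \citep{lacoste} & $KD\kappa/\epsilon$ & $n^3$\\
Katyusha \citep{katyusha} & $KD(N+\sqrt{N\kappa})$ & $n^3$\\
\midrule
Coin SGD & $(D+\min\{KD,\kappa\})\kappa/\epsilon$ & $n^2$\\
Cached SGD & $D\kappa/\epsilon+\kappa\min\{N,\kappa/\epsilon\}$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table~\ref{tbl:compare} lists the guarantees; none of them uses fast matrix multiplication. The methods of \citet{wei} and \citet{gladin} were discussed in Section~\ref{sec:uniform}. The bound for Coin SGD is never worse than that for SGD with all logits. Ignoring logarithms, it is smaller by the factor $K\min\{1,D/\kappa\}$ whenever $\kappa\le KD$. If $\kappa\ll KD$ and $\kappa/\epsilon\ll NK$, an entire run of Cached SGD costs less than the $NKD$ operations of one direct evaluation of \eqref{eq:L}.

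\subsection{Lower bounds}\label{sec:lower}

The first term of \eqref{eq:main} is forced by the amount of data that must be read.

\begin{prop}\label{prop:read}
There is an absolute constant $C_0$ with the following property. Let $K\ge2$, $\min\{N,D\}\ge C_0\kappa$ and $\epsilon\le\kappa/(800N)$. Any algorithm that returns an $\epsilon$-optimal point with probability at least $2/3$ on every instance with these parameters reads more than $ND/2$ covariate entries in the worst case.
\end{prop}
\begin{proof}
See Appendix~\ref{app:read}.
\end{proof}

For $\epsilon$ below an absolute constant, taking $N=\lfloor\kappa/(800\epsilon)\rfloor$ gives the lower bound $\Omega(D\kappa/\epsilon)$. By Markov's inequality, our methods succeed with probability $2/3$ if they are run for accuracy $\epsilon/6$ and stopped at six times their expected runtime bound. Thus for $D\ge\kappa\max\{C_0,\log K\}$, the complexity of \eqref{eq:L} in the worst case over $N$ is $\Theta(D\kappa/\epsilon)$, and Coin SGD attains it.

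The second term dominates when $D$ is small. For $\mu=B_x=1$, the bound \eqref{eq:main} reads $\tilde O(ND/\epsilon+N^2)$. We show that lowering the exponent $2$ would speed up the Hitting Set problem. This problem asks, for sets $A,B\subseteq\{0,1\}^d$ of size $n$, whether some $a\in A$ has $a^\top b>0$ for all $b\in B$. The Hitting Set Conjecture \citep{avw}, in the form used by \citet{rohatgi}, says that for $d=\omega(\log n)$ no randomized algorithm solves it in time $O(n^{2-c})$ with constant $c>0$.

\begin{prop}\label{prop:hs}
Suppose that, for some constants $c,C>0$, an algorithm runs in time $O(N^{2-c}(D/\epsilon)^C)$ and returns an $\epsilon$-optimal point with probability at least $2/3$ on all instances with $\mu=B_x=1$ and $K\le N$. Then for some $c'>0$, Hitting Set in dimension $d=n^{o(1)}$ has a bounded-error algorithm with runtime $O(n^{2-c'})$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:hs}.
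\end{proof}

\citet{backurs} proved conditional quadratic lower bounds for kernel methods at very high accuracy. Proposition~\ref{prop:hs} concerns a linear model and allows any polynomial dependence on $1/\epsilon$. Its first step, which removes vectors of high degree by sampling, follows the reduction of \citet{rohatgi} for the earth mover distance.

\section{Conclusion}

The regularized softmax likelihood can be maximized at the rate $O(\kappa/T)$ of two-class SGD, in a total time that depends only logarithmically on the number of classes. Neither term of that runtime can be removed, the second conditionally.

The lower bounds do not show that \eqref{eq:main} is tight for every choice of parameters. When $\epsilon\ll\kappa/(NK)$ or $\kappa\gg KD$, variance reduction can have the better guarantee. Our results are theoretical: they assume exact arithmetic, the constants have not been optimized, and we have run no experiments.

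\appendix

\section{Proof of the sampling bound}\label{app:sampler}

We first construct a bounded estimate of a logit, then a coin, and finally the sampler. The estimate is a symmetrized form of the $\ell_2$-sampling used by \citet{chw}.

\begin{lemma}\label{lem:probe}
Let $x,w$ be prepared and $\|x\|\le1$. In $O(1)$ time one can generate a random variable $\xi$, called a \emph{probe}, with $\E\xi=x^\top w$ and $|\xi|\le\|w\|$. The average $\zeta$ of $n$ independent probes satisfies
\[
\E e^{\theta(\zeta-x^\top w)}\le e^{\theta^2\|w\|^2/(2n)}\qquad\text{for all }\theta\in\R.
\]
\end{lemma}
\begin{proof}
If either vector is zero, take $\xi=0$. Otherwise put $a=x/\|x\|$ and $b=w/\|w\|$. Using one of the two tables chosen at random, draw $j$ with probability $(a_j^2+b_j^2)/2$. Set
\[
\xi=\|x\|\|w\|\,\frac{2a_jb_j}{a_j^2+b_j^2}.
\]
Its mean is $\|x\|\|w\|\sum_ja_jb_j=x^\top w$, and the fraction lies in $[-1,1]$. The last claim is Hoeffding's lemma.
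\end{proof}

The next lemma combines the Poisson construction of an exponential coin \citep[see][]{dughmi}, the two-coin algorithm \citep{twocoin} and the gambler's ruin.

\begin{lemma}\label{lem:coin}
Let $r\ge1$ and $u\ge-r$. Given independent unit-cost copies of a variable $\xi\in[-r,r]$ with unknown mean $z$, one can toss a coin with odds $e^{z-u}$ in expected time $O(r^2)$.
\end{lemma}
\begin{proof}
Let $u'=\min\{u,r\}$ and $m=\lceil2r\rceil$. Then $\chi=(\xi-u')/m$ lies in $[-1,1]$ and has mean $v=(z-u')/m$.

Draw a uniform sign $\sigma$ and a Poisson variable $P$ of mean one. Accept $\sigma$ with probability $\prod_{j=1}^P\frac{1+\sigma\chi_j}{2}$, where the $\chi_j$ are fresh copies of $\chi$. Given $\sigma$, the acceptance probability is
\[
\E\Big(\frac{1+\sigma v}{2}\Big)^P=e^{(\sigma v-1)/2}\ge e^{-1}.
\]
Repeating until acceptance gives, in expected time $O(1)$, a sign with $\Pr(+1)/\Pr(-1)=e^v$.

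Run a random walk $S_n$ from $0$ with such steps until it reaches $\pm m$. For $v\ne0$, optional stopping of the martingale $e^{-vS_n}$ shows that the odds of ending at $+m$ are $e^{mv}=e^{z-u'}$. By Wald's identity the expected number of steps is $m\tanh(mv/2)/\tanh(v/2)\le m^2$. For $v=0$ the odds are $1$ and the expected number of steps is $m^2$.

If the walk ends at $-m$, report tails. If it ends at $+m$, report heads with probability $e^{u'-u}$, and otherwise start a new walk. The reported coin has odds $e^{z-u'}e^{u'-u}=e^{z-u}$. A restart is possible only if $u'=r\ge z$, and then each walk ends at $-m$ with probability at least $1/2$. So at most two walks are needed in expectation, and Wald's identity gives the runtime.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
Prepare $x$. Let $H$ be the set of heavy classes, $n_0=K-|H|$, and $z_k=x^\top w_k$. Compute $z_k$ directly for each $k\in H$ with $\|w_k\|^2>D$. Then repeat the following round, with fresh randomness, until it returns a class.
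\begin{enumerate}
\item For $k\in H$, set $\hat z_k=z_k$ if this value was computed, and otherwise let $\hat z_k$ be the average of $\lceil\|w_k\|^2\rceil$ probes. For light $k$, implicitly set $\hat z_k=0$. Let $u=\log(n_0+\sum_{k\in H}e^{\hat z_k})$.
\item Nominate each $k\in H$ independently with odds $e^{z_k-u}$. If $z_k$ was not computed, use Lemma~\ref{lem:coin} with $r=\|w_k\|$. The lemma applies because $u\ge\hat z_k\ge-\|w_k\|$.
\item Let $c=n_0e^{1-u}\le e$, and repeat the following until it stops. With probability $1/(1+c)$, stop with no light nominee. Otherwise pick a uniform light class $k$, compute $z_k\in[-1,1]$, and with probability $e^{z_k-1}$ nominate $k$ and stop.
\item If exactly one class was nominated, return it.
\end{enumerate}

\noindent\textbf{Exactness.} Condition on $u$, and write $o_k=e^{z_k-u}$ and $o_0=\sum_{k\notin H}o_k$. One pass of step 3 stops with no nominee with probability $1/(1+c)$, and nominates a given light $k$ with probability $o_k/(1+c)$. So step 3 as a whole has these outcomes with probabilities $1/(1+o_0)$ and $o_k/(1+o_0)$. The round therefore returns any given class $k$, heavy or light, with probability
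\[
\frac{o_k}{\Pi},\qquad\text{where }\Pi=(1+o_0)\prod_{j\in H}(1+o_j).
\]
Averaging over $u$ gives $e^{z_k}\E[e^{-u}/\Pi]$, which is proportional to $e^{z_k}$.

\medskip\noindent\textbf{Number of rounds.} Let $Y=\sum_{k=1}^Ko_k$. Since $\Pi\le e^Y$, a round succeeds with probability at least $\E[Ye^{-Y}]$. For every $k$ we have $\E e^{\pm(\hat z_k-z_k)}\le e$, by Lemma~\ref{lem:probe} for heavy classes and by $|z_k|\le1$ for light ones. With $p_k=p_k(x;W)$,
\[
Y^{-1}=\sum_kp_ke^{\hat z_k-z_k},\qquad Y\le\sum_kp_ke^{z_k-\hat z_k},
\]
where the inequality uses the convexity of $t\mapsto1/t$. Thus $\E Y^{-1}\le e$ and $\E Y\le e$. Two applications of Jensen's inequality give
\[
\E[Ye^{-Y}]\ge\exp(\E\log Y-\E Y)\ge\exp(-\log\E Y^{-1}-\E Y)\ge e^{-1-e}>\tfrac1{42}.
\]

\noindent\textbf{Runtime.} Step 3 makes at most $1+e$ passes in expectation. A round thus takes expected time $O(D+\sum_{k\in H}\min\{D,\|w_k\|^2\})$, and the sum is at most $\min\{KD,\|W\|^2\}$. Wald's identity completes the proof.
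\end{proof}

\section{Proof of convergence of Coin SGD}\label{app:coin}

In this appendix the $k_t$ are exact samples. Put
\[
d_t=\E\|W_t-W^*\|^2,\qquad f_t=\E F(W_t)-F^*,\qquad R^2=33\kappa\log K.
\]
Since $\eta_t<\kappa$ and $\|g_t\|\le\sqrt2$, induction in \eqref{eq:sgd} gives
\begin{equation}\label{eq:crude}
\|W_t\|\le\sqrt2\,\kappa,
\end{equation}
however the classes are chosen. Hence $\|g_t+W_t/\kappa\|^2\le8$. Let $U$ be any bounded random matrix determined before iteration $t$. Expanding the square and using unbiasedness and strong convexity,
\begin{equation}\label{eq:step}
\E\|W_{t+1}-U\|^2\le\Big(1-\frac{\eta_t}\kappa\Big)\E\|W_t-U\|^2-2\eta_t\E[F(W_t)-F(U)]+8\eta_t^2.
\end{equation}

\begin{lemma}\label{lem:energy}
We have $d_0\le\kappa\log K$, $\ 8\sum_t\eta_t^2\le R^2$, $\ 2\sum_t\eta_tf_t\le R^2$, and $\E\|W_t\|^2\le4R^2$ for all $t$.
\end{lemma}
\begin{proof}
Strong convexity and nonnegativity of the loss give
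\[
\log K=F(0)\ge F^*+\frac{\|W^*\|^2}{2\kappa}\ge\frac{\|W^*\|^2}{\kappa}.
\]
Next, $8\sum_t\eta_t^2\le32\kappa^2/(\tau_0-1)\le32\kappa\log K$. Summing \eqref{eq:step} with $U=W^*$ now yields $d_t+2\sum_{s<t}\eta_sf_s\le R^2$. Finally, $\E\|W_t\|^2\le2d_0+2d_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
\textbf{Rate.} We use the weighted telescoping of \citet{lacoste}. Take $U=W^*$ in \eqref{eq:step} and multiply by $\tau_t(\tau_t-1)$:
\[
\tau_t(\tau_t-1)d_{t+1}\le(\tau_t-1)(\tau_t-2)d_t-4\kappa(\tau_t-1)f_t+32\kappa^2.
\]
Summing over $t<T$ and using $(\tau_0-2)d_0\le\kappa^2$ gives
\[
(\tau_T-1)(\tau_T-2)d_T+4\kappa\sum_{t<T}(\tau_t-1)f_t\le(\tau_0-1)\kappa^2+32\kappa^2T.
\]
The right side is at most $32\kappa^2(\tau_T-1)$, so $d_T\le32\kappa^2/T$. Also $\sum_{t<T}(\tau_t-1)\ge\max\{T(\tau_0-1),T^2/2\}$. By convexity,
\[
\E F(\bar W_T)-F^*\le\frac{\kappa}{4T}+\frac{16\kappa}{T}\le\frac{17\kappa}{T}.
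\]

\noindent\textbf{Implementation.} Store $W_t=\gamma_tV_t$, where $\gamma_t=1/((\tau_t-1)(\tau_t-2))$. Then \eqref{eq:sgd} becomes
\[
V_{t+1}=V_t-2\kappa(\tau_t-1)g_t.
\]
At most two columns of $V$ change, and they are prepared again in $O(D)$ time. With $h_t=\sum_{s<t}1/(\tau_s-2)$, summation by parts gives
\[
\sum_{t<T}(\tau_t-1)W_t=h_TV_T-\sum_{t<T}h_{t+1}(V_{t+1}-V_t).
\]
The last sum is accumulated in $O(D)$ time per iteration. The at most $2T$ nonzero columns of $\bar W_T$ are then written out in $O(DT)$ time.

We keep the array of classes together with its inverse permutation. Unwritten cells are read as those of the identity permutation, so no initialization is needed. Since $\gamma_t$ decreases, only the two updated classes can become heavy. Scanning these and the previously heavy classes restores the array, with one swap for each change of status. The number of heavy classes is at most $\min\{K,\|W_t\|^2\}$. By Proposition~\ref{prop:sampler} and Lemma~\ref{lem:energy}, iteration $t$ takes expected time $O(D+\min\{KD,R^2\})$.
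\end{proof}

\section{Proof of convergence of Cached SGD}\label{app:cached}

The runtime depends on the following bound on the SGD path, which does not deteriorate with the time scale $\ell$. The use of an earlier iterate as the comparison point is as in \citet{shamir}.

\begin{lemma}\label{lem:variation}
If the $k_t$ in \eqref{eq:sgd} are exact samples, then for every integer $\ell\ge1$,
\[
\sum_{j\ge0}\E\|W_{(j+1)\ell}-W_{j\ell}\|^2\le20R^2.
\]
\end{lemma}
\begin{proof}
The term $j=0$ is at most $4R^2$ by Lemma~\ref{lem:energy}. Let $I_j=\{j\ell,\dots,(j+1)\ell-1\}$ and fix $j\ge1$. Choose $c\in I_{j-1}$ to minimize $f_c$; this index is deterministic. For $b\in\{j\ell,(j+1)\ell\}$, sum \eqref{eq:step} over $c\le t<b$ with $U=W_c$. Since $f_t\ge0$,
\[
\E\|W_b-W_c\|^2\le\sum_{t\in I_{j-1}\cup I_j}(2\eta_tf_c+8\eta_t^2)\le\sum_{t\in I_{j-1}}(4\eta_tf_t+16\eta_t^2).
\]
The second inequality holds because $\eta_t$ decreases and $f_c\le f_t$ on $I_{j-1}$. Combining the two values of $b$,
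\[
\E\|W_{(j+1)\ell}-W_{j\ell}\|^2\le\sum_{t\in I_{j-1}}(16\eta_tf_t+64\eta_t^2).
\]
By Lemma~\ref{lem:energy}, the sum of the right side over $j\ge1$ is at most $16R^2$.
\end{proof}

\begin{lemma}\label{lem:couple}
Cached SGD can be coupled with SGD using exact samples so that $W_0,\dots,W_T$ agree with probability at least $1-1/(8\kappa T)$.
\end{lemma}
\begin{proof}
Call iteration $t$ \emph{bad} if its stored logits $\hat z$ and its true logits $z=W_t^\top x_{i_t}$ satisfy $\|\hat z-z\|_\infty>2$. In an iteration that is not bad, the clipping is inactive. A class $k$ is then proposed and accepted with probability proportional to $e^{\hat z_k}e^{z_k-\hat z_k-2}$. So, conditionally on $i_t$, on the past and on all existing records, $k_t$ is an exact sample.

Consider the \emph{ideal process}, which generates records just as Cached SGD does but always draws $k_t$ exactly, using fresh randomness. The two processes have the same transition probabilities until the class is drawn in the first bad iteration. They can therefore be coupled to agree until then, and it suffices to bound the probability of a bad iteration in the ideal process.

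In that process the records do not influence the sequence $(i_t,k_t)_{t<T}$. Conditionally on this whole sequence, the probes are independent and have the distributions of Lemma~\ref{lem:probe}. Fix $t$ and $k$, and let $i=i_t$. By \eqref{eq:dyadic},
\[
\hat z_k-z_k=\sum_{s\in\mathcal P(t):\,k\in H_s}\big(\zeta^{i,s}_k-x_i^\top\Delta_{s,k}\big)-\sum_{s\in\mathcal P(t):\,k\notin H_s}x_i^\top\Delta_{s,k}.
\]
The second sum has at most $J$ terms, each of magnitude at most $1/J$. By Lemma~\ref{lem:probe} and the chosen number of probes, the first sum $X$ satisfies $\E e^{\theta X}\le e^{\theta^2/(4\Lambda)}$. Taking $\theta=\pm2\Lambda$ gives $\Pr(|X|>1)\le2e^{-\Lambda}$. A union bound over $t$ and $k$ gives $2KTe^{-\Lambda}=1/(8\kappa T)$.
\end{proof}

\begin{lemma}\label{lem:work}
The expected runtime of Cached SGD is $O\big(DT\Lambda+\Lambda^3\min\{N,T\}\,\E\sum_{s=1}^{T-1}\|\Delta_s\|^2\big)$.
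\end{lemma}
\begin{proof}
Note that $J=O(\Lambda)$, $\log K\le\Lambda$ and $|H_s|\le J^2\|\Delta_s\|^2$. Store $W_t=\gamma_tV_t$ and the running average as in Appendix~\ref{app:coin}. When a column $v_k$ of $V$ changes, write a new prepared copy, retain the old one, and log pointers to both. Keep the nonzero columns in a max-heap ordered by norm. This costs $O(D+\log K)$ per iteration.

\medskip\noindent\textbf{Finding $H_s$.} This is done at the start of iteration $s$. The log identifies the at most $2\ell(s)$ columns changed in the last $\ell(s)$ iterations, along with their values at time $s-\ell(s)$. For each of them we compute and prepare $\Delta_{s,k}$ in $O(D)$ time. Every other column has
\[
\Delta_{s,k}=(\gamma_s-\gamma_{s-\ell(s)})v_k.
\]
This vector is already prepared, and $k\in H_s$ exactly when $\|v_k\|$ exceeds a known threshold. A traversal of the heap lists all columns above that threshold, of which there are at most $|H_s|+2\ell(s)$, in time $O(|H_s|+\ell(s))$. Since $\sum_{s<T}\ell(s)\le TJ$, the total cost over all $s$ is $O(DTJ+J^2\sum_s\|\Delta_s\|^2)$.

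\medskip\noindent\textbf{Proposals.} For each visited datapoint, keep $\hat z$ at the leaves of a balanced binary tree over the classes. Each node stores the sum of $e^{\hat z_k}$ over its leaves. Nodes are created only when needed: an absent subtree has all its logits equal to zero, so its sum is its number of leaves. Changing one logit or drawing one proposal takes $O(\log K)$ time. A proposal is always accepted with probability at least $e^{-4}$. Step 2 therefore takes expected time $O(D+\log K)$, whatever the records are.

\medskip\noindent\textbf{Records.} Suppose that $i$ is visited at time $t$ and was last visited at time $t'$, with $t'=0$ for a first visit. We subtract the records with $s\in\mathcal P(t')\setminus\mathcal P(t)$, and generate and add those with $s\in\mathcal P(t)\setminus\mathcal P(t')$. Preparing $x_i$ and comparing the two sets takes $O(D+J)$ time. The times $t$ with $s\in\mathcal P(t)$ form an interval. Hence each record $\zeta^{i,s}$ is generated, added and subtracted at most once, at a total cost of
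\[
O\big(J\Lambda\|\Delta_s\|^2+|H_s|\log K\big)=O(\Lambda^3\|\Delta_s\|^2).
\]
At most $\min\{N,T\}$ datapoints are ever visited. Summing over them and over $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cached}]
The bound \eqref{eq:crude} holds for Cached SGD, and it also holds for $W^*$ because $\nabla F(W^*)=0$. On the ball of radius $\sqrt2\kappa$ we have $\|\nabla F\|\le2\sqrt2$. So every run satisfies
\[
F(\bar W_T)-F^*\le8\kappa,\qquad \sum_{s=1}^{T-1}\|\Delta_s\|^2\le8\kappa^2T.
\]
Lemma~\ref{lem:couple} and Proposition~\ref{prop:coin} give $\E F(\bar W_T)-F^*\le17\kappa/T+1/T\le18\kappa/T$.

For $s<T$, the length $\ell(s)$ takes at most $J$ values. The $\Delta_s$ with $\ell(s)=\ell$ are distinct increments of the form considered in Lemma~\ref{lem:variation}. Using the coupling again,
\[
\E\sum_{s=1}^{T-1}\|\Delta_s\|^2\le20JR^2+\kappa=O(\kappa\Lambda^2).
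\]
Substituting into Lemma~\ref{lem:work} gives the runtime.
\end{proof}

\section{Proof of the lower bound on data access}\label{app:read}

\begin{proof}[Proof of Proposition~\ref{prop:read}]
Let $S$ be an $N\times D$ matrix of independent uniform signs. Let $x_i$ be its $i$-th row divided by $\sqrt D$, and give every datapoint the label $1$. Write $\bar x=N^{-1}\sum_ix_i$ and $r=0.2/\sqrt N$. From the output $W$ of the algorithm, form $\hat x=w_1/(\kappa(1-1/K))$.

\medskip\noindent\textbf{A good solution estimates $\bar x$.} There is an absolute constant $C$ such that $\|S\|_{\mathrm{op}}\le C(\sqrt N+\sqrt D)$ with probability at least $0.99$ \citep[Theorem~4.4.5]{vershynin}. Since $\E\|\bar x\|^2=1/N$, we have $\|\bar x\|\le5/\sqrt N$ with probability at least $0.96$. Assume both events, and take $C_0=\max\{400C^2,320\}$.

Let $F_0$ be $F$ without the ridge term. The Hessian of log-sum-exp is at most the identity, so $\nabla F_0$ has Lipschitz constant at most $\|S\|_{\mathrm{op}}^2/(ND)\le1/(100\kappa)$. We have $\nabla F_0(0)=-\bar x(\be_1-\mathbf 1/K)^\top$, so strong convexity gives $\|W^*\|\le\kappa\|\bar x\|$. From $W^*=-\kappa\nabla F_0(W^*)$ we get
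\[
\|w_1^*-\kappa(1-1/K)\bar x\|\le\kappa\|\nabla F_0(W^*)-\nabla F_0(0)\|\le\kappa\|\bar x\|/100.
\]
An $\epsilon$-optimal $W$ has $\|W-W^*\|\le\sqrt{2\kappa\epsilon}$, and therefore
\[
\|\hat x-\bar x\|\le\|\bar x\|/50+2\sqrt{2\epsilon/\kappa}\le r.
\]
This shows that $\Pr(\|\hat x-\bar x\|\le r)\ge2/3-0.05>0.6$.

\medskip\noindent\textbf{Half of the entries do not suffice.} Suppose that at most $ND/2$ entries are read. Condition on the algorithm's random choices and on all that it reads. The unread entries remain independent uniform signs. So $\bar x-\hat x=v+\xi$, where $v$ is fixed and $N\sqrt D\,\xi_j$ is the sum of the $m_j\le N$ unread signs in column $j$. As $\sum_jm_j\ge ND/2$,
\[
\E\|\xi\|^2\ge\frac1{2N},\qquad \operatorname{Var}\|\xi\|^2\le\frac{\sum_j2m_j^2}{N^4D^2}\le\frac{2}{N^2D}.
\]
Since $r^2\le1/(4N)$, Chebyshev's inequality gives $\Pr(\|\xi\|\le r)\le32/D\le0.1$. The events $\|v+\xi\|\le r$ and $\|v-\xi\|\le r$ are equally likely, and together they imply $\|\xi\|\le r$. Each thus has probability at most $0.55$, which is a contradiction.
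\end{proof}

\section{Proof of the reduction from Hitting Set}\label{app:hs}

Call $a\in A$ and $b\in B$ \emph{partners} if $a^\top b=0$. We must decide whether some $a$ has no partner. We build a softmax problem with one class for each $a$, whose optimal weight vector usually encodes a partner of $a$ when there is one.

\begin{proof}[Proof of Proposition~\ref{prop:hs}]
We may assume $c\le1$. Set
\[
\beta=\frac{c}{2(32+28C)},\qquad m=\lceil n^\beta\rceil,\qquad Q=16m,\qquad \nu=\lceil\log_2n\rceil,\qquad q=\frac{3\log n}{m}.
\]
Take $n$ large enough that $q\le1$, $1+4d+\nu\le Q$ and $e^Q\ge2n$.

\medskip\noindent\textbf{Reducing the degrees.} Process the vectors $b\in B$ in turn. Test each remaining $a$ against $b$ independently with probability $q$, selecting the tests by geometric skips. If a test finds a partner, scan all remaining vectors of $A$ and delete every partner of $b$. Let $A'$ be the set of survivors. Deleted vectors have partners, so the answer is unchanged.

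An $a$ with more than $m$ partners survives with probability at most $(1-q)^m\le n^{-3}$. The same bound holds for the probability that a given $b$ keeps more than $m$ partners in $A'$. So with probability at least $1-2n^{-2}$, all degrees between $A'$ and $B$ are at most $m$. We assume this from now on.

To bound the time of this step, let $n_b$ be the number of remaining partners of $b$ when it is processed, and let $\pi_b\le qn_b$ be the conditional probability of a scan. At most $n$ vectors are deleted, so $\E\sum_b\pi_b^2\le q\,\E\sum_b\pi_bn_b\le qn$. By Cauchy--Schwarz, the expected number of scans is at most $n\sqrt q$. The step takes expected time $O(n^2d\sqrt q)=n^{2-\beta/2+o(1)}$.

\medskip\noindent\textbf{The instance.} Let $\sigma(b)\in\{\pm1\}^\nu$ encode the index of $b$ in binary. Draw independent uniform values $h(b)\in\{1,\dots,m^2\}$. The vector $\operatorname{tag}(b)\in\R^{m^2\nu}$ has $m^2$ blocks; block $h(b)$ equals $\sigma(b)$ and the others are zero. In dimension $D=1+d+m^2\nu\le Q^3$, define
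\[
\phi_a=(1,a,0),\qquad \psi_b=(1,-2b,\operatorname{tag}(b)).
\]
These vectors have norm at most $Q$. The classes are the disjoint union of $A'$ and $B$. The datapoints are:
\begin{itemize}
\item for each $a\in A'$, $Q^{16}$ \emph{anchors} with covariate $Q^{-12}\phi_a$ and label $a$;
\item for each $b\in B$, one \emph{query} with covariate $Q^{-3}\psi_b$ and label $b$.
\end{itemize}
All covariates have norm at most one, and $K\le N\le2nQ^{16}$. We take $\mu=B_x=1$, so $\kappa=N$.

\medskip\noindent\textbf{Locating the optimum.} The optimum $W^*$ is the unique fixed point of the continuous map
\[
\Psi(W)=\sum_ix_i\big(\be_{y_i}-p(x_i;W)\big)^\top.
\]
Put $\phi_k=0$ for $k\in B$, $\bar\phi=K^{-1}\sum_{a\in A'}\phi_a$ and $w_k^\circ=Q^4(\phi_k-\bar\phi)$. We claim that $\Psi$ maps
\[
\mathcal B=\{W:\|w_k-w_k^\circ\|\le1\text{ for all }k\}
\]
into itself. For $W\in\mathcal B$, after a common shift, the $k$-th logit of any $x$ is within $\|x\|$ of $Q^4x^\top\phi_k$.

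For an anchor, the shifted logits have magnitude at most $2Q^{-6}$, so $|p_k-1/K|\le8Q^{-6}/K$. If the anchors' probabilities were exactly $1/K$, their total contribution to column $k$ of $\Psi(W)$ would be $w_k^\circ$. The true contribution is thus within $Q^4\cdot K\cdot(8Q^{-6}/K)\cdot Q=8/Q\le1/2$ of $w_k^\circ$.

For query $b$, the value $Q^4x^\top\phi_k$ is $Q$ for the partners of $b$, at most $-Q$ for the other classes in $A'$, and $0$ for the classes in $B$. The exponentials of these values sum to a number between $n$ and $me^Q+2n\le2me^Q$. The logit errors are at most $Q^{-2}$, so they change each probability by a factor of at most $2$. The class probabilities $p_{bk}$ of query $b$ therefore satisfy
\begin{equation}\label{eq:probs}
p_{ba}\ge\frac1{4m}\ \text{ for partners},\qquad p_{ba}\le\frac{2e^{-Q}}n\ \text{ for other }a\in A',\qquad p_{bk}\le\frac2n\ \text{ for }k\in B.
\end{equation}
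Hence $\sum_bp_{bk}\le m+2$ for every $k$, and the queries contribute a vector of norm at most $(m+3)Q^{-2}\le1/2$ to column $k$. This proves the claim. By Brouwer's theorem $W^*\in\mathcal B$, so \eqref{eq:probs} holds at $W^*$.

\medskip\noindent\textbf{Decoding.} Anchors have no tag. Since $W^*=\Psi(W^*)$, the tag coordinates of $w_a^*$ are exactly
\[
-Q^{-3}\sum_bp_{ba}\operatorname{tag}(b).
\]
For each $a\in A'$ that has a partner, let $b(a)$ be its first partner. Say that $a$ \emph{collides} if another of its partners has the same value of $h$ as $b(a)$. This has probability at most $1/m$. So with probability at least $0.99$, at most $100n/m$ vectors collide. If $a$ does not collide, then by \eqref{eq:probs} the block $h(b(a))$ of $w_a^*$ has sign pattern $-\sigma(b(a))$, and each of its entries has magnitude at least
\[
Q^{-3}\Big(\frac1{4m}-2e^{-Q}\Big)\ge2Q^{-4}.
\]

Run the assumed algorithm with $\epsilon=Q^{-25}$. If it succeeds, then $\|W-W^*\|^2\le2N\epsilon\le4nQ^{-9}$. At most $4n/Q\le n/m$ columns can then have error greater than $Q^{-4}$. For every $a\in A'$ and every tag block of $w_a$, read a candidate $b$ from the negated signs, and delete $a$ if that candidate is a partner. On the events above, at most $101n/m$ of the remaining vectors have a partner.

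If more than $101n/m$ vectors remain, report that some vector has no partner. Otherwise check each remaining vector against all of $B$. The answer is correct with probability at least $2/3-0.01-2n^{-2}>0.65$.

\medskip\noindent\textbf{Runtime.} Building, solving and decoding the instance takes time $O(n^{2-c}Q^{32+28C})=O(n^{2-c/2})$. The degree reduction and the final check take expected time $n^{2-\beta/2+o(1)}$. Stopping at $100$ times the expected runtime bound leaves a success probability of at least $0.64$, which a majority vote over a constant number of runs raises to $2/3$. The proposition follows with $c'=\beta/3$.
\end{proof}

\end{document}
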